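# When Random Searches Become Random Walks: A Local Law for Depth-First Search with Many Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search neural networks (RSNNs) feed random depth-first searches to a sequence model. Their theory rests on covering every edge, so it says little about densely connected graphs, where a few searches miss almost all edges. We determine what a search looks like at short range whenever most of its steps have many unvisited neighbors to choose from. Bounded windows of any fixed number of independent searches are then jointly close, in total variation, to explicit reversible random walks. The weights of these walks solve the message-passing equation $\dot u=-u\odot Au$. We make no assumption on expansion, density or maximum degree. For an absolute constant $c>0$, the error is $O(d^{-c})$ on every $d$-regular graph, where the walks are simple random walks, and $O((\alpha/n)^{c})$ on every $n$-node graph with independence number $\alpha$. We apply this law to RSNNs with a fixed number of searches, a bounded receptive field and mean pooling. When the error is small, their outputs concentrate around a Weisfeiler–Lehman invariant. All such networks transfer across sizes on a graphon if and only if the equation drives its entire mass to zero.

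## 1 Introduction

Random walk neural networks represent a graph by sampled walks and process them with a sequence model [1, 2]. Ito, Koutra and Wiens [3] replaced the walks by random depth-first searches (DFS). On bounded-degree graphs, they proved that logarithmically many searches cover all edges, and they deduced universal approximation. They left open how RSNNs scale to large, densely connected graphs, and what can be expressed when full coverage is out of reach.

These questions depend on the distribution of the search, which is hard to access because each step depends on the whole past. Consider a long ring of large cliques with a few edges between consecutive cliques. A search can exhaust one part of the ring before touching another. No single curve describes how the graph is used up, and there is no rapid mixing to exploit. With irregular degrees, different parts are also consumed on very different time scales.

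We show that these effects disappear at short range, provided most steps have many choices. Each node carries its own clock, and the search keeps the clocks of adjacent nodes nearly equal. Measured by these clocks, the unvisited set follows a deterministic equation, and the search moves like a reversible Markov chain. Our contributions are as follows.

- **A Local Law for Random DFS.** For every graph, we bound the distance between the local structure of $m$ searches and an explicit walk model (Theorem 3.1). For fixed $m$ and radius, the bound tends to zero exactly when most steps have many choices. This includes regular graphs of growing degree and graphs with independence number $o(n)$.
- **Edge Coverage.** On every $d$-regular graph, $m$ search trees cover an expected fraction $1-e^{-2m/d}+O(d^{-c})$ of the edges (Corollary 4.1).
- **Expressivity and Sampling Cost.** In the regime of the local law, a mean-pooled RSNN with fixed $m$, bounded receptive field and adjacency window $s$ is asymptotically no stronger than $(s-1)$-WL. On regular graphs of large degree, a constant number of queries estimates its output (Theorem 4.2).
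- **An Exact Criterion for Transferability.** For the same networks on featureless graphs, we characterize the graphons on which outputs always converge (Theorem 4.3).

## 2 Background and Preliminaries

We define the search, the information that a network reads from it, and the equation that governs both.

### 2.1 Notation and Random Searches on Graphs

Let $G=(V,E)$ be a simple graph with $n$ nodes and adjacency matrix $A$, possibly with node features. A random DFS is an ordering $x_1,\dots,x_n$ in which $x_{i+1}$ is uniform in a *candidate set* $C_i$. This set consists of the unvisited neighbors of the most recently visited node that has any. If there is no such node, it consists of all unvisited nodes. On connected graphs this is the procedure analyzed in Appendix A of [3]. Nodes are marked when they are visited, rather than when they are pushed on a stack.

We write $y^+$ for the node after $y$, with $x_n^+=x_1$. The number of *choices* $\kappa(y)$ is the number of neighbors of $y$ that are visited after $y$.

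### 2.2 Views and Local RSNNs

An RSNN layer processes each search and then merges the $m$ occurrences of each node. Information therefore travels along a search and can switch searches at any node.

Let $\mathbb T$ be the ball of radius $R\ge1$ in the Cayley tree of the free group on $m$ generators. Given $m$ independent searches, let generator $j$ act on $V$ as the successor map of search $j$. The *view* from $v$ is the map $\mathbb T\to V$ that sends a word to the image of $v$ under that word. A *line* is a maximal path in $\mathbb T$ that has at least one edge and uses a single generator. A view maps each line to a window of one search.

Fix an adjacency window $s\ge2$, as in [1, 3]. The *record* of a map $\mathbb T\to V$ lists the features of all images. For any two positions on a common line at distance less than $s$, it also states whether their images are adjacent.

**Definition 2.1.** A *local RSNN* is given by $m,R,s$ and a function $F$ from records to $[-1,1]$. Its output $f_{\rm RSNN}(G)$ is the mean, over $v\in V$, of $F$ applied to the record of the view from $v$. A view that contains an endpoint of a search may instead contribute any value in $[-1,1]$.

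This includes mean-pooled RSNNs of any fixed depth, with bounded node outputs, whose sequence models are convolutions or sliding-window attention. The same searches may be reused in all layers. Absolute positions, node tags and unbounded context are excluded.

### 2.3 The Depletion Flow

Define $u_t\in(0,1]^V$ by
$$u_0=\mathbf 1,\qquad \dot u_t(x)=-u_t(x)h_t(x),\qquad h_t=Au_t. \tag{1}$$
Both $u_t$ and $h_t$ are nonincreasing in $t$. Equation (1) is the mean-field equation of random greedy matching; compare [4]. Put
$$r_a(G)=\frac1n\sum_xu_a(x),\qquad \operatorname{err}(G)=\inf_{0<a\le1}\big(r_a(G)+a^{1/300}\big).$$
Thus $\operatorname{err}(G)$ is small when the flow consumes most of the graph in a short time.

## 3 The Local Law of Random Searches

This section compares searches with walks whose weights come from the flow.

### 3.1 The Role of Choices: Searches vs. Walks

For a non-isolated node $x$, define the reversible kernel
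$$P_t(x,y)=\frac{A(x,y)\,u_t(y)}{h_t(x)}.$$
The *walk model* is the following random map $\mathbb T\to V$. Map the root to a uniform node, and then fill in the lines, moving away from the root. Suppose the point of a line nearest the root has image $x$. Draw a fresh time $\tau$ with $\Pr(\tau>t)=u_t(x)$, and run two independent $P_\tau$-walks from $x$ along the two halves of the line. If some $\tau$ is infinite, the model returns a failure symbol.

**Theorem 3.1 (Local Law).** *For all $m,R$ there is a constant $C$ such that, for every graph $G$,*
$$d_{\rm TV}\big(\text{view from a uniform node},\ \text{walk model}\big)\le C\operatorname{err}(G).$$
*The same bound holds between the views of the same searches from two independent uniform nodes and two independent copies of the walk model.*

The two distributions are on tuples of actual nodes. The theorem therefore applies to every bounded statistic of a view, including statistics that depend on all of $G$.

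**Proposition 3.2 (When the Error Is Small).**

1. *If $G$ is $d$-regular with $d\ge1$, then $\operatorname{err}(G)\le2d^{-1/600}$, and every $P_t$ is the simple random walk.*
2. *If $G$ has independence number $\alpha$, then $\operatorname{err}(G)\le3(\alpha/n)^{1/600}$.*
3. *Along any sequence of graphs, $\operatorname{err}\to0$ if and only if, for every fixed $D$, the expected fraction of nodes with $\kappa(y)<D$ tends to zero.*

*Insights of the analysis.* While a node is a candidate, its clock advances at a rate inverse to its number of unvisited neighbors. With this rate, the growth of the Dirichlet energy of the clocks telescopes along the search, so adjacent clocks stay close (Lemma A.1). The clocks then nearly solve a closed system of equations (Lemma A.2). A uniform law of large numbers and the $\ell_1$-contractivity of (1) identify the solution across all time scales (Lemmas A.3 and A.4). A change of variables turns this information into probabilities of windows (Lemma A.6). All proofs are in Appendix A.

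## 4 Consequences for Random Search Neural Networks

### 4.1 From the Local Law to Edge Coverage

Ito et al. [3] show that each edge lies in the search tree with probability at least $1/d_{\max}$. The local law estimates these probabilities in $\ell_1$.

**Corollary 4.1 (Edge Probabilities).** *Let $p_{xy}$ be the probability that the edge $xy$ lies in the DFS forest. Then*
$$\sum_{xy\in E}\Big|p_{xy}-2\int_0^\infty u_t(x)u_t(y)\,dt\Big|\le Cn\operatorname{err}(G).$$
*If $G$ is $d$-regular with $d\ge1$, then $m$ independent forests cover an expected fraction $1-e^{-2m/d}+O(d^{-1/1200})$ of the edges, uniformly in $m$.*

### 4.2 From the Local Law to Expressivity

For a local RSNN, let $\Phi^*(G)$ be the expectation of $F$ under the walk model, with failure counted as zero. We use the folklore numbering of the Weisfeiler–Lehman (WL) hierarchy, in which 1-WL is color refinement.

**Theorem 4.2 (Concentration and Expressive Limit).** *For every local RSNN and every graph,*
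$$\mathbb E\,|f_{\rm RSNN}(G)-\Phi^*(G)|\le C_{m,R}\operatorname{err}(G)^{1/2}.$$
*If $(s-1)$-WL does not distinguish $G$ from $H$, then $\Phi^*(G)=\Phi^*(H)$ and $\operatorname{err}(G)=\operatorname{err}(H)$.*

For $s=2$, the encoding only flags jumps between non-adjacent nodes. The limit is then no more expressive than message passing, although every search visits every node.

On a $d$-regular graph, the walk model is a simple random walk indexed by $\mathbb T$. Averaging $F$ over $\lceil\delta^{-2}\rceil$ samples estimates the output of the full network with mean error $\delta+O(d^{-1/1200})$. This takes $O(\delta^{-2})$ queries for uniform nodes, random neighbors, features and adjacencies, whatever the size of the graph. Moreover, a DFS truncated after $\ell$ steps is within $O(\ell^2/d)$ of a simple walk in total variation. Short truncated searches thus reproduce typical windows of a full search on regular graphs of large degree.

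### 4.3 From Expressivity to Transferability

For a graphon $W$, define the flow on $[0,1]$ by (1) with $h_t(x)=\int W(x,y)u_t(y)\,dy$. Let $r_\infty(W)=\lim_{t\to\infty}\int u_t$.

**Theorem 4.3 (Transferability Criterion).** *Consider sequences of featureless graphs whose sizes tend to infinity and that converge to $W$ in cut distance.*

1. *If $r_\infty(W)=0$, the output of each local RSNN converges in probability, to the same constant along all such sequences.*
2. *If $r_\infty(W)>0$, there is such a sequence of connected graphs along which the expected output of a local RSNN with $m=1$ and $s=2$ does not converge.*

The first case includes graphons of constant positive degree and graphons with no independent set of positive measure. The second includes unbalanced complete bipartite graphons. There the search has a final sparse phase, in which $o(n^2)$ edges can affect a constant fraction of the steps.

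## 5 Discussion and Conclusion

When most steps have many choices, a random search is locally a mixture of reversible walks. For local RSNNs, this gives an explicit answer to the question in [3] about expressivity without full edge coverage.

The closest probabilistic results that we know concern special graph families. Fluid limits of DFS are known for sparse Erdős–Rényi graphs and configuration models [5, 6], where the randomness of the graph closes the equations. Cuckler and Kahn [7] compare weighted self-avoiding walks with Markov chains on Dirac graphs, using rapid mixing. Theorem 3.1 concerns a fixed graph that may mix arbitrarily slowly, although it does not recover those sparse limits. Graphon transferability has been studied for convolutional graph networks [8, 9]. Our proof borrows exponential thresholds from Sellke's construction [10] and soft local times [11], and its covering argument is Maurey's sampling method.

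The results have three limitations. The exponents are small, so the bounds are asymptotic in nature. Large minimum degree alone does not make $\operatorname{err}(G)$ small, as unbalanced complete bipartite graphs show. Finally, sequence models with unbounded context fall outside Theorems 4.2 and 4.3. In the many-choice regime, the long-range order of the search is thus a natural place to look for an advantage over walks.

## A Mathematical Proofs

We write $p\wedge q=\min(p,q)$. Operations on vectors are coordinatewise, $\langle f,g\rangle=\sum_yf(y)g(y)$, and $\|f\|=\sum_y|f(y)|$. In A.1–A.3 we consider one search, and $C$ denotes absolute constants.

### A.1 Synchronization of the Clocks

Give each node an independent threshold $\xi_y\sim\mathrm{Exp}(1)$. During step $i$, every node in $C_i$ accumulates *exposure* at rate one. The first to reach its threshold becomes $x_{i+1}$. By memorylessness, given the past, the winner is uniform in $C_i$ and independent of the duration of the step. So this generates a random DFS. Each candidate is visited at rate one, and hence, for bounded predictable $Z$,
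$$\mathbb E\int\sum_{y\text{ candidate}}Z(y)=\mathbb E\sum_y\big(Z(y)\text{ at the visit of }y\big), \tag{2}$$
where the integral runs over the duration of the search.

Let $k(y)$ be the current number of unvisited neighbors of $y$. The *clock* $\theta(y)$ starts at zero and runs at rate $1/k(y)$ while $y$ is a candidate. If $y$ is a candidate with $k(y)=0$, its clock becomes infinite. Let $\sigma(y)$ be the clock of $y$ when $y$ is visited. For an edge $yz$, let $\theta_{yz}$ be the clock of $y$ when the first of $y,z$ is visited. Put
$$\delta_b(yz)=|\theta_{yz}\wedge b-\theta_{zy}\wedge b|,\qquad e_b(y)=\sum_{z\sim y}\delta_b(yz).$$

**Lemma A.1 (Energy Bound).** *For $0<b\le1$, we have $\mathbb E\sum_{yz\in E}\delta_b(yz)^2\le6b^{3/2}n$.*

*Proof.* Let $\vartheta=\theta\wedge b$. Let $\mathcal E$ be the sum of $(\vartheta(y)-\vartheta(z))^2$ over edges with both ends unvisited. It starts and ends at zero, and its downward jumps add up to $\sum\delta_b^2$. It therefore suffices to bound the expected integral of its derivative.

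Let $\bar\vartheta(y)$ be the mean of $\vartheta$ over the unvisited neighbors of $y$. The derivative equals
$$2\sum\big(\vartheta(y)-\bar\vartheta(y)\big),$$
summed over candidates with $k(y)>0$ and $\theta(y)<b$.

Call $y$ *thin* while $k(y)<b^{-1/2}$, and *thick* otherwise. A node spends time at most $b^{1/2}$ as a thin candidate with clock below $b$. So thin candidates contribute at most $2b^{3/2}n$. By (2), the expected number of nodes that are visited while thin and have $\sigma<b$ is at most $b^{1/2}n$.

For thick candidates, drop the condition $\theta(y)<b$. This only adds nonnegative terms. By (2), their expected contribution is at most
$$2\,\mathbb E\sum_{i:\,x_i\text{ thick}}(\vartheta_i-\bar\vartheta_i),$$
where thickness and the two values refer to $x_i$ at its visit.

If $x_i$ is thick, then $x_{i+1}$ is a uniform unvisited neighbor of $x_i$. The conditional mean of $\vartheta_{i+1}-\bar\vartheta_i$ is thus the expected average increase of $\vartheta$ over $C_i$ during step $i$. All increases together total at most $bn$, and $|C_i|\ge b^{-1/2}$. Replacing $\bar\vartheta_i$ by $\vartheta_{i+1}$ therefore costs at most $2b^{3/2}n$.

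The new sum telescopes over each maximal run $x_i,\dots,x_j$ of thick nodes. Here $j<n$, since $x_n$ is thin. The run contributes
$$\vartheta_i-\vartheta_{j+1}\le b\,\mathbf 1[\sigma(x_{j+1})<b],$$
and $x_{j+1}$ is thin. This gives a last term of $2b^{3/2}n$. ∎

Define
$$\mu_b=\mathbf 1[\sigma>b],\qquad \Lambda_b=A(\sigma\wedge b),\qquad v_b=e^{-\Lambda_b}.$$

**Lemma A.2 (Approximate Closure).** *For $0<b\le1$, we have $\mathbb E\|e_b\|\le Cb^{1/4}n$, and*
$$\sigma(y)>b\ \Rightarrow\ \Lambda_b(y)\le\xi_y+e_b(y),\qquad \sigma(y)\le b\ \Rightarrow\ \Lambda_b(y)\ge\xi_y-e_b(y). \tag{3}$$
*Moreover, for $D>0$,*
$$\mathbb E\sum_{y:\,\kappa(y)\ge D}|\sigma(y)\wedge b-\sigma(y^+)\wedge b|\le Cb^{1/4}n/D. \tag{4}$$

*Proof.* The exposure that $y$ receives while its clock is at most $b$ equals
$$X_b(y)=\sum_{z\sim y}\theta_{yz}\wedge b.$$
Thus $X_b(y)\le\xi_y$, with equality if $\sigma(y)\le b$.

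If $y$ precedes its neighbor $z$, then $\theta_{yz}=\sigma(y)$ and $\theta_{zy}\le\sigma(z)$. So for every edge, $\sigma(y)\wedge\sigma(z)$ lies between $\theta_{yz}$ and $\theta_{zy}$. It follows that
$$|X_b(y)-\Lambda_{\sigma(y)\wedge b}(y)|\le e_b(y),$$
which proves (3).

Splitting $(0,b]$ into dyadic intervals gives
$$\delta_b(yz)\le\sum_{T=b,\,b/2,\dots}\delta_T(yz)\,\mathbf 1[\max(\theta_{yz},\theta_{zy})>T/2].$$
Since $X_{T/2}\le\xi$, at most $2\|\xi\|/T$ edges satisfy the indicator. By Cauchy–Schwarz and Lemma A.1, scale $T$ contributes at most $\sqrt{12}\,T^{1/4}n$ to $\mathbb E\sum\delta_b$. Summing over $T$ bounds $\mathbb E\|e_b\|$.

For (4), average over the $\kappa(y)$ possible successors $z$. Each term is at most $\delta_b(yz)$ plus the increase of $\theta(z)\wedge b$ during the step. The total is at most $(\mathbb E\sum\delta_b+bn)/D$. ∎

### A.2 Identification of the Flow

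In this subsection $n^{-2}\le b\le1$ and $L=3+\log(1/b)$.

**Lemma A.3 (Uniform Law of Large Numbers).** *Let $\psi:[0,L]^2\to[0,1]$ be 1-Lipschitz in each argument. For all random $f_1,f_2\in[0,b]^V$, which may depend on the whole search,*
$$\mathbb E\,\big|\langle\psi(Af_1\wedge L,Af_2\wedge L),\ \mu_b-v_b\rangle\big|\le CL^{1/2}b^{1/8}n.$$

*Proof.* Let $\mathcal N$ consist of the vectors $(\sqrt b\,A\mathbf 1_S)\wedge L$ with $|S|\le3\sqrt b\,n$. Then $\log|\mathcal N|\le CL\sqrt b\,n$.

Given $f\in[0,b]^V$, put each $z$ in $S$ independently with probability $f(z)/\sqrt b$. Then $\sqrt b\,A\mathbf 1_S(y)$ has mean $Af(y)$ and variance at most $\sqrt b\,Af(y)$. After truncation at $L$, its mean absolute error is at most $\sqrt{2L}\,b^{1/4}$. This follows from the variance if $Af(y)\le2L$, and from Chebyshev's inequality otherwise. By Markov's inequality, applied to $|S|$ and to the total error, $Af\wedge L$ is within $CL^{1/2}b^{1/4}n$ of a member of $\mathcal N$.

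Put $\rho=b^{1/8}$. For fixed $F_0,F_1,F_2\in\mathcal N$ and a fixed sign, the sum
$$\sum_y\psi(F_1(y),F_2(y))\,\mathbf 1[\xi_y>F_0(y)\pm2\rho]$$
has independent terms in $[0,1]$. By Hoeffding's inequality, the expected maximum deviation of these sums from their means is at most
$$C\sqrt{n\log(4|\mathcal N|^3)}\le CL^{1/2}b^{1/4}n.$$
Here we used $\sqrt b\,n\ge1$.

Now choose $F_0,F_1,F_2$ approximating $\Lambda_b\wedge L$, $Af_1\wedge L$ and $Af_2\wedge L$. Discard nodes with $e_b>\rho$, with $|F_0-\Lambda_b\wedge L|>\rho$, or with $\xi>L$. Their expected number is at most $CL^{1/2}b^{1/8}n$. At every other node, (3) gives, almost surely,
$$\mathbf 1[\xi>F_0+2\rho]\le\mu_b\le\mathbf 1[\xi>F_0-2\rho].$$
At these nodes, the exponential tail probabilities at $F_0\pm2\rho$ are within $3\rho+e^{-L}$ of $v_b$. Combining the estimates with the Lipschitz bound on $\psi$ proves the lemma. ∎

Define the *flow time*
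$$\tau(y)=\inf\{t:u_t(y)\le e^{-\xi_y}\},$$
so that $\Pr(\tau(y)>t)=u_t(y)$. We say that $y$ is *mismatched at $b$* if exactly one of $\sigma(y),\tau(y)$ exceeds $b$.

**Lemma A.4 (The Clocks Follow the Flow).** *We have $\mathbb E\|v_b-u_b\|\le Cb^{1/17}n$. The expected number of nodes mismatched at $b$ is at most $Cb^{1/34}n$.*

*Proof.* Let $S_t$ be the semigroup of the differential equation in (1), acting on $[0,1]^V$. It is an $\ell_1$-contraction. Indeed, for two solutions $w,w'$ with mean $\bar w$,
$$wAw-w'Aw'=(w-w')A\bar w+\bar wA(w-w').$$
Since $A$ is symmetric, this gives
$$\tfrac{d}{dt}\|w-w'\|\le-\langle|w-w'|,A\bar w\rangle+\langle\bar w,A|w-w'|\rangle=0.$$

Let $b'=b+\Delta\le1$, where $\Delta=\gamma b$ and $0<\gamma\le b^{1/16}$. We claim that
$$\mathbb E\|v_{b'}-S_\Delta v_b\|\le CL^3N,\qquad N:=b^{1/8}n. \tag{5}$$
We drop the subscript $b$ and use primes for $b'$. Two facts will be used repeatedly:
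$$bA\mu\le\Lambda,\qquad \mathbb E\langle(\Lambda-L)_+,\mu+v\rangle\le CN. \tag{6}$$
The second follows from Lemma A.2 and $(x-L)_+e^{-x}\le e^{-L}$.

*Step 1: compare $A\mu$ with $Av$.* Split $\mu=g_++g_-$ according to the sign of $A\mu-Av$. Then
$$b\langle\mu,|A\mu-Av|\rangle=\langle A(bg_+)-A(bg_-),\mu-v\rangle.$$
Both $A(bg_\pm)$ are at most $\Lambda$. Truncate them at $L$ using (6), and apply Lemma A.3 with $\psi(p,q)=p/L$. This yields
$$\mathbb E\,b\langle\mu,|A\mu-Av|\rangle\le CL^{3/2}N. \tag{7}$$

*Step 2: remove large weighted degrees.* Let $\hat v=v\,\mathbf 1[bAv\le L]$. Apply Lemma A.3 with $\psi(p,q)=1\wedge|p-q|$, $f_1=b\mu$ and $f_2=bv$. By (7), $\mathbb E\langle\psi,v\rangle\le CL^{3/2}N$. Wherever $bAv>L$, either $\psi=1$ or $v\le e^{1-L}$. Hence
$$\mathbb E\|v-\hat v\|\le CL^{3/2}N. \tag{8}$$

*Step 3: advance the clocks.* Put $f=\sigma\wedge b'-\sigma\wedge b$. Then $\Delta\mu'\le f\le\Delta\mu$ and $v'=ve^{-Af}$. In particular, $v-v'\le\gamma\Lambda e^{-\Lambda}\le\gamma$. Lemma A.3 with $\psi=1$, at $b$ and at $b'$, gives
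$$\mathbb E\|\mu-\mu'\|\le\gamma n+CL^{1/2}N.$$
By the triangle inequality and (6),
$$\langle\mu,|Af-\Delta A\hat v|\rangle\le\gamma\langle\Lambda,\mu-\mu'\rangle+\gamma b\langle\mu,|A\mu-Av|\rangle+\gamma\langle\Lambda,v-\hat v\rangle.$$
By (6)–(8) and $\gamma^2n\le N$, the right side has expectation at most $CL^3N$. Apply Lemma A.3 with $\psi(p,q)=1\wedge|p-q|$, $f_1=f$ and $f_2=\Delta\hat v$. Together with (8), this gives
$$\mathbb E\|v'-\hat ve^{-\Delta A\hat v}\|\le CL^3N.$$

*Step 4: advance the flow.* On the support of $\hat v$ we have $\Delta A\hat v\le\gamma L$. So $e^{-\gamma L}\hat v\le S_t\hat v\le\hat v$ for $t\le\Delta$, and therefore
$$\|S_\Delta\hat v-\hat ve^{-\Delta A\hat v}\|\le\gamma^2L^2n.$$
Contractivity and (8) now prove (5).

At $b=n^{-2}$, both $u_b$ and $v_b$ are at least $1-1/n$, so their distance is at most $1=\sqrt b\,n$. From there, iterate (5) with $\gamma=b^{1/16}$, shortening the last step. By contractivity the errors add. The dyadic range around $b$ takes $O(b^{-1/16})$ steps and contributes $O(L^3b^{1/16}n)$. Summing over ranges proves the first assertion.

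If $y$ is mismatched at $b$, then (3) implies
$$|e^{-\xi_y}-u_b(y)|\le|v_b(y)-u_b(y)|+e_b(y).$$
The variable $e^{-\xi_y}$ is uniform on $[0,1]$. For any $\eta>0$, the expected number of mismatches is thus at most $2\eta n+Cb^{1/17}n/\eta$. Take $\eta=b^{1/34}$. ∎

### A.3 Good Nodes

Fix $a$ smaller than a suitable absolute constant. If $\tau=\tau(y)\le a$, the *scale* of $y$ is the number $T\in\{a,a/2,\dots\}$ with $T/2<\tau\le T$. Put $\varepsilon=T^{1/300}$. We call $y$ *good* if $\tau\le a$ and the following hold:

- **(G1)** $\varepsilon\le Th_\tau(y)\le1/\varepsilon$.
- **(G2)** $|h_t(y)-h_\tau(y)|\le\varepsilon h_\tau(y)$ whenever $|t-\tau|\le\varepsilon^5T$.
- **(G3)** $\kappa(y)\ge(1-2\varepsilon)h_\tau(y)$.
- **(G4)** $|\tau(y^+)-\tau|\le3\varepsilon^6T$.

**Lemma A.5.** *The expected number of nodes with $\tau(y)\le a$ that are not good is at most $Ca^{1/300}n$.*

*Proof.* A node has scale below $4n^{-2}$ with probability at most $\min(na,4/n)\le2\sqrt a$. For each remaining scale $T$, we discard $O(\varepsilon n)$ nodes in expectation and show that the other nodes of that scale are good. Summing over $T$ then proves the lemma.

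*(G1) and (G2).* Discard nodes with $\xi_y>\log(1/\varepsilon)$. A remaining node of scale $T$ satisfies
$$h_{T/4}(y)\le4\xi_y/T\le1/(\varepsilon T).$$
The density of $\tau(y)$ is $u_t(y)h_t(y)$. So the probability of having scale $T$ and $Th_\tau(y)<\varepsilon$ is at most $\varepsilon$. Discarding these nodes gives (G1).

Let $w=\varepsilon^5T$. For any node with $h_{T/4}\le1/(\varepsilon T)$, monotonicity gives
$$\int_{T/2}^Tu_th_t\,(h_{t-w}-h_{t+w})\,dt\le\frac{2w}{(\varepsilon T)^2}=\frac{2\varepsilon^3}T.$$
By Markov's inequality, we may discard nodes with $h_{\tau-w}-h_{\tau+w}>\varepsilon^2/T$. This gives (G2).

*(G3).* Let $\rho=\varepsilon^6T$, and consider the grid of multiples of $\rho$ in $[T/4,2T]$. Call a node *synchronized* if $e_{2T}\le\varepsilon^9$ there and if, at every grid point $b$, it is not mismatched and has $|v_b-u_b|\le\varepsilon^{10}$. By Lemmas A.2 and A.4, the expected number of other nodes is at most
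$$C\big(\varepsilon^{-9}T^{1/4}+\varepsilon^{-6}T^{1/34}+\varepsilon^{-16}T^{1/17}\big)n\le C\varepsilon n.$$
Discard $y$ unless both $y$ and $y^+$ are synchronized.

Now $\sigma(y)$ and $\tau(y)$ lie in one grid cell $(b-\rho,b]$. Put $b_j=b+j\rho$. For $j=1,2$ we have $u_{b_j}(y)\ge\varepsilon/2$, and so $|\Lambda_{b_j}(y)+\log u_{b_j}(y)|\le4\varepsilon^9$. Therefore
$$A\mu_{b_1}(y)\ge\frac{\Lambda_{b_2}(y)-\Lambda_{b_1}(y)}\rho\ge h_{b_2}(y)-\frac{8\varepsilon^3}T.$$
A neighbor $z$ that precedes $y$ and has $\sigma(z)>b_1$ satisfies $\delta_{2T}(yz)\ge\rho$. There are at most $\varepsilon^3/T$ such neighbors. Hence $\kappa(y)\ge h_{b_2}(y)-9\varepsilon^3/T$, and (G3) follows from (G1) and (G2).

*(G4).* The remaining nodes have $\kappa(y)\ge\varepsilon/(2T)$. By (4) with $b=2T$, the expected number of them with $|\sigma(y^+)-\sigma(y)|>\rho$ is at most $CT^{1/4}\varepsilon^{-7}n\le C\varepsilon n$. Discard these. Since $y$ and $y^+$ are synchronized, (G4) follows. ∎

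### A.4 Probabilities of Windows (Theorem 3.1)

For a sequence $\gamma=(\gamma_0,\dots,\gamma_\ell)$ with $\ell\ge1$, let $\nu(\gamma)=0$ unless $\gamma$ is a walk in $G$. For a walk, let
$$\nu(\gamma)=\int_0^\infty u_t(\gamma_0)h_t(\gamma_0)\prod_{j=1}^\ell P_t(\gamma_{j-1},\gamma_j)\,dt=\int_0^\infty\frac{\prod_{j=0}^\ell u_t(\gamma_j)}{\prod_{j=1}^{\ell-1}h_t(\gamma_j)}\,dt.$$
Let $\nu_a(\gamma)$ be the same integral, restricted to times at which $h_t(\gamma_j)\ge a^{-1/2}$ for all $j$. Both quantities are invariant under reversal of $\gamma$. The walk model gives a map $\varphi:\mathbb T\to V$ the probability
$$\frac1n\prod_{\text{lines }\lambda}\nu(\varphi(\lambda)). \tag{9}$$

**Lemma A.6.** *Let $\gamma^1,\dots,\gamma^q$ be node-disjoint directed paths, each with at least one edge, with at most $K$ nodes in total. If $a$ is small in terms of $K$, then the probability that all of them are windows of $x_1,\dots,x_n$ and that all their nodes are good is at most*
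$$(1+C_Ka^{1/300})\prod_p\nu_a(\gamma^p).$$

*Proof.* Let $Y$ be the set of their nodes. Let $s_i$ be the duration of step $i$, and put $c_i=|C_i\setminus Y|$. The order and the durations have joint density
$$\prod_ie^{-|C_i|s_i}=\prod_{y\in Y}e^{-\xi_y}\prod_ie^{-c_is_i}.$$
Consider orders that contain the given windows. Call a step *opening* if it enters the first node of a path, *forced* if it follows an edge of a path, and *free* otherwise.

For a fixed order, replace the durations of the opening steps by the variables $\zeta_p=\xi_{\gamma^p_0}$. Each $\zeta_p$ is the replaced duration plus a sum of earlier durations. The change of variables is therefore triangular with determinant one. The desired probability is the integral, over the event in question, of
$$B=\prod_{y\in Y}e^{-\xi_y}\prod_{i\text{ forced}}c_i^{-1}$$
against $dM_\zeta\,d\zeta$. Here $M_\zeta$ is the following measure, summed over orders:
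$$\prod_{\text{forced}}c_ie^{-c_is_i}ds_i\ \prod_{\text{free}}e^{-c_is_i}ds_i\ \prod_{\text{opening}}e^{-c_is_i}.$$

We check step by step that $M_\zeta$ has mass at most one. The past determines whether a step is forced, and a forced step has mass at most one. At any other step, let $s^*$ be the time until the exposure of some candidate $\gamma_0^p$ reaches $\zeta_p$, with $s^*=\infty$ if there is no such candidate. A free step must end before $s^*$, at one of $c_i$ nodes. An opening step must end at $s^*$, at the node that attains it. Ties are incompatible with positive durations. The total mass of the step is thus at most $(1-e^{-c_is^*})+e^{-c_is^*}=1$.

It remains to bound $B$. Take one of the paths, $\gamma$, and let $t=\tau(\gamma_0)$, with scale $T$ and tolerance $\varepsilon$. By (G4) and induction, every $\gamma_j$ has scale $T/2$, $T$ or $2T$, and
$$|\tau(\gamma_j)-t|\le12K\varepsilon^6T.$$
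For small $a$, the time $t$ therefore lies in the range of (G2) for every $\gamma_j$. Conditions (G1)–(G3) then give
$$e^{-\xi_{\gamma_j}}\le(1+C\varepsilon)u_t(\gamma_j),\qquad \kappa(\gamma_j)-K\ge(1-C\varepsilon)h_t(\gamma_j),\qquad h_t(\gamma_j)\ge a^{-1/2}.$$
A forced step leaving $\gamma_j$ has $c_i\ge\kappa(\gamma_j)-K>0$. So this path contributes to $B$ a factor of at most
$$(1+C_K\varepsilon)\,u_t(\gamma_0)\prod_jP_t(\gamma_{j-1},\gamma_j).$$
This bound depends only on $\zeta_p=-\log u_t(\gamma_0)$. Integrate out $M_\zeta$ and substitute $d\zeta_p=h_t(\gamma_0)\,dt$. ∎

**Proof of Theorem 3.1.** Constants now depend on $m,R$. It suffices to prove the bound $C(r_a+a^{1/300})$ for small $a$, since it is trivial for the others. Call a view *good* if all its nodes are good in all $m$ searches.

Successor maps are permutations, so each position of the view is uniform given the searches. By Lemma A.5 and $\Pr(\tau(y)>a)=u_a(y)$, the view fails to be good with probability at most $C(r_a+a^{1/300})$.

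Next suppose that a good view is not injective. Then its image contains a cycle of length at most $2R$ in the multigraph of successor edges, where each edge is labeled by its search. The last node of a search is not good, so this cycle uses at least two labels. Split it into maximal segments with one label. Segments with the same label are node-disjoint, so Lemma A.6 applies to each search.

For a fixed length, the sum of $\nu_a(\gamma)$ over paths with a given first node is at most one. If the last node is also given, the sum is at most $\sqrt a$, because the last transition has probability at most $\sqrt a$. There are boundedly many patterns of lengths, labels and directions. By independence of the searches, the expected number of such cycles is at most $C\sqrt a\,n$. Each meets boundedly many views. So the view is good and non-injective with probability at most $C\sqrt a$.

Finally, let $\varphi$ be injective. Its lines with a given generator are node-disjoint. By Lemma A.6 and independence, the probability that the view is good and equals $\varphi$ is at most $1+Ca^{1/300}$ times (9). Total variation distance is the sum of the positive parts of the differences of probabilities, so these three estimates prove the theorem for one view.

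For two views, apply the same argument to two disjoint copies of $\mathbb T$. Their images meet with probability at most $|\mathbb T|^2/n$. From $\frac d{dt}\|u_t\|\ge-\|u_t\|^2$ we get $r_a\ge1/(1+na)$, and hence
$$1/n\le2\operatorname{err}(G). \tag{10}$$
This absorbs the extra term. ∎

### A.5 Coverage and Expressivity (Proposition 3.2, Corollary 4.1, Theorem 4.2)

**Proof of Proposition 3.2.** (1) Here $u_t=1/(1+dt)$ at every node. Take $a=d^{-1/2}$.

(2) The quantity $\langle u_t,Au_t\rangle=-\frac d{dt}\|u_t\|$ is nonincreasing, so $\langle u_a,Au_a\rangle\le n/a$. The Motzkin–Straus inequality [12] states that $\langle w,(A+I)w\rangle\ge\|w\|^2/\alpha$ for $w\ge0$. It follows that $r_a^2\le2\alpha/(na)$. Take $a=\sqrt{\alpha/n}$.

(3) Let $q_D$ be the expected fraction of nodes with $\kappa<D$. Good nodes have $\kappa\ge a^{-1/2}$. So Lemma A.5 gives $q_D\le r_a+Ca^{1/300}$ for all sufficiently small $a\le D^{-2}$. This proves one direction.

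For the converse, note that $\sigma(y)\le\xi_y/\kappa(y)$. For $1\le D\le n$ and $a=D^{-1/2}$, Lemma A.4 gives
$$r_a\le q_D+e^{-\sqrt D}+Ca^{1/34}.$$
For $D>n$ the inequality is trivial. Take the limit along the sequence, and then let $D\to\infty$. ∎

**Proof of Corollary 4.1.** Theorem 3.1 with $m=R=1$ gives
$$\sum_{x,y}|\Pr(x^+=y)-\nu(x,y)|\le Cn\operatorname{err}(G).$$
Adjacent consecutive nodes form a forest edge, except possibly for the pair $x_n,x_1$, which (10) absorbs. The number of other forest edges is at most the number of non-adjacent consecutive pairs. The display bounds its expectation by $Cn\operatorname{err}(G)$. This proves the first claim.

In a $d$-regular graph, $\nu(x,y)=1/d$ on edges. Put $\eta=d^{-1/1200}$. By Markov's inequality, all but an $O(\eta)$ fraction of the edges have $p_{xy}=(2/d)(1\pm\eta)$. For these edges, $(1-p_{xy})^m=e^{-2m/d}+O(\eta)$ uniformly in $m$. ∎

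**Proof of Theorem 4.2.** Views that contain endpoints change the output by $O(1/n)$. By (10) and the two parts of Theorem 3.1, the first two moments of $f_{\rm RSNN}(G)$ are within $C\operatorname{err}(G)$ of $\Phi^*(G)$ and $\Phi^*(G)^2$. Cauchy–Schwarz gives the first assertion.

Now suppose that $(s-1)$-WL does not distinguish $G$ from $H$. Color both graphs by their joint stable 1-WL colors, which preserves this equivalence. The differential equation in (1) preserves vectors that are constant on color classes. So $u_t(x)$ and $h_t(x)$ depend only on the color of $x$. In particular, $\operatorname{err}(G)=\operatorname{err}(H)$.

Fix a record and a time for each line. By (9), the corresponding density is a sum over maps $\mathbb T\to V$ of a product of factors of two kinds. Node factors depend only on colors. Pair factors are entries of $A$ or $1-A$, at positions on a common line at distance less than $s$.

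These pairs form a graph of treewidth at most $s-1$, because it consists of powers of paths glued at cut nodes. Expanding the product gives a linear combination of colored homomorphism counts from graphs of treewidth at most $s-1$. By Dvořák's theorem [13], $k$-WL-equivalent colored graphs have equal homomorphism counts from all colored graphs of treewidth at most $k$. Integrating over the times gives $\Phi^*(G)=\Phi^*(H)$. ∎

### A.6 Transferability (Theorem 4.3)

A convergent sequence can be labeled so that its step graphons $W_n$ satisfy $\|W_n-W\|_\square\to0$ [14, Chapter 11]. Here $n$ denotes the number of nodes. The flow $u^n_t$ of $W_n$ is the flow of the graph at time $t/n$. In $L^1[0,1]$,
$$\|h^n_t-h_t\|\le\|u^n_t-u_t\|+2\|W_n-W\|_\square,\qquad \|u^n_t-u_t\|\le\int_0^t\|h^n_{t'}-h_{t'}\|\,dt'.$$
By Gronwall's inequality, $u^n_t\to u_t$ and $h^n_t\to h_t$ for every fixed $t$.

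**Part 1.** Taking $a=T/n$ and then $T\to\infty$ shows that $\operatorname{err}(G_n)\to0$. By Theorem 4.2, it remains to show that the probability $Q_n(\omega)$ of each record $\omega$ under the walk model converges to a limit that depends only on $W$.

Define the walk model on $W$ by the same formulas, and draw the adjacency bits of non-consecutive positions independently according to $W$. Since $r_\infty(W)=0$, this model almost surely does not fail. Its record probabilities $Q(\omega)$ therefore sum to one.

By (9), $Q_n(\omega)$ is an integral over times and positions of a product of factors $u^n_t$, $1/h^n_t$, $W_n$ and $1-W_n$. There is at most one factor for each pair of positions. Replace every $1/h^n_t$ by $1/(h_t^n+\eta)$, which can only decrease the integral. For fixed times, the node factors are now bounded and converge in $L^1$. The pair factors can be replaced by their limits one at a time, each at a cost of $O_\eta(\|W_n-W\|_\square)$.

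Fatou's lemma over the times, followed by $\eta\downarrow0$, gives $\liminf Q_n(\omega)\ge Q(\omega)$. There are finitely many records, and $\sum Q_n\le1=\sum Q$. Hence $Q_n\to Q$.

**Part 2.** Let $u_\infty=\lim u_t$ and $S=\{u_\infty>0\}$. For $x\in S$, the integral $\int_0^\infty h_t(x)\,dt$ is finite, so $\int W(x,y)u_\infty(y)\,dy=0$. Thus $W=0$ almost everywhere on $S\times S$. After a measure-preserving relabeling, we may assume that $S$ is an interval.

Average $W$ over an $n\times n$ grid and sample edges independently with the resulting probabilities. Then make one node adjacent to all others. Fixing a suitable outcome for each $n$ gives connected graphs $G_n$ that converge to $W$ in cut norm. The nodes whose intervals lie inside $S$, apart from the universal node, form an independent set $S_n$.

Take the local RSNN that outputs the fraction of nodes that are not adjacent to their predecessor. Set $a=T/n$. Suppose that $y\in S_n$ has $\tau(y)>a$ and is adjacent to its predecessor $x$. Then $x\notin S_n$. By (G4), either $\tau(x)>a/2$, or $\tau(x)\le a/2$ and $x$ is not good. Lemma A.5 and the convergence of the flows now give
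$$\liminf_n\mathbb Ef_{\rm RSNN}(G_n)\ge\int_Su_T-\int_{[0,1]\setminus S}u_{T/2}.$$
The right side tends to $r_\infty(W)>0$ as $T\to\infty$.

Form $G_n'$ by partitioning the nodes of $G_n$ into $O(\sqrt n)$ groups of size $O(\sqrt n)$ and making each group a clique. This adds $o(n^2)$ edges, so $G'_n$ also converges to $W$. In any search, the nodes with $\kappa=0$ form an independent set, and every jump starts at such a node. Hence $f_{\rm RSNN}(G'_n)=O(n^{-1/2})$. Alternating between $G_n$ and $G_n'$ gives the required sequence. ∎
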